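# A Square-Root Threshold for Reinforcement Learning with Foregone Payoffs in Constant-Sum Games

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how strongly reinforcement learners can discount foregone payoffs before they lose the ability to settle down in a two-player constant-sum game. In the model of Funai (2019), an unchosen action is reinforced by a fraction $\delta$ of the payoff it would have earned. We show that, for games with $m$ actions, the critical size of $1-\delta$ is of order $m^{-1/2}$. If $1-\delta\ge\sqrt{500/m}$, there is an open set of constant-sum games in which the process almost surely fails to converge, although each player's actions are totally ordered by strict dominance. If $1-\delta\le(4\sqrt m/\pi+20)^{-1}$, every constant-sum game has a unique steady state, it is linearly stable, and the process converges to it with positive probability. Uniqueness alone holds for all $m$ when $\delta>2-\sqrt2$. We also prove almost sure convergence, for every $\delta$ and $m$, when uniform play is a Nash equilibrium or when each player's payoffs lie within a factor $6/5$ of one another.

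**Keywords:** Reinforcement learning; foregone payoffs; constant-sum games; strict dominance; stochastic approximation

## 1 Introduction

In this paper, we study two reinforcement learners who repeat a constant-sum game and see what their unchosen actions would have paid. Each player keeps a weight for every action and randomises in proportion to these weights. After each period, the weight of the chosen action grows by the payoff received. The weight of every other action grows by $\delta$ times its foregone payoff.

The case $\delta=0$ is the model of Erev and Roth (1998), and the case $\delta=1$ is studied for a single decision maker by Rustichini (1999). Intermediate values appear in Camerer and Ho (1999), who estimate $\delta$ from experiments that include constant-sum games. Funai (2019) proves that the process converges almost surely under a contraction condition. He verifies the condition for $\delta$ close to one in several $2\times2$ games, among them matching pennies and a family of games with dominant actions. How close $\delta$ must be depends on the payoffs.

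One might expect constant-sum games to need no restriction on $\delta$ at all. Stochastic fictitious play converges in these games (Hofbauer and Sandholm, 2002). For $\delta=0$, Beggs (2005) shows that average payoffs converge to the value, and that strategies converge if the equilibrium is unique and either it is pure or the game is $2\times2$. We therefore ask: is a restriction on $\delta$ needed in constant-sum games, and if so, can it be made independent of the payoffs?

We find that a restriction is needed and that it is governed by the number of actions. For every $\delta\in(0,1)$, we construct constant-sum games with about $500/(1-\delta)^2$ actions in which the process almost surely does not converge. These games are strategically trivial, since each player's actions are totally ordered by strict dominance. Learners who ignored foregone payoffs would converge in them, because they eliminate dominated actions (Beggs, 2005). Conversely, as $\delta\to1$, any constant-sum game in which convergence has probability zero must have at least a constant times $(1-\delta)^{-2}$ actions.

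We also identify two classes of constant-sum games, of arbitrary size, in which convergence is almost sure for every $\delta$. The first contains matching pennies and rock–paper–scissors. The second contains every constant-sum game once a sufficiently large participation payment is added.

Earlier results on related rules concern different mechanisms. Hopkins (2002) reinforces unchosen actions by amounts that do not depend on their payoffs. Galla and Farmer (2013) find complex dynamics under logit choice with forgetting, and Costa and Jordan (2022) find cycles in urns with non-linear choice probabilities. Our passage between the process and its mean dynamics uses results of Benaïm (1999) and Raimond and Tarrès (2023). The stability proof rests on a resolvent estimate for stochastic matrices, which adapts the convex polygon method of Dmitriev and Dynkin (1946). The Lyapunov function used for almost sure convergence reduces, when $\delta=0$, to the classical Volterra function.

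## 2 Model

Players 1 and 2 have finite action sets $S_1$ and $S_2$, each with at most $m$ elements. At the action profile $(s,t)$ they receive $A_{st}>0$ and $B_{st}>0$. The game is constant-sum. Rescaling payoffs and initial weights together does not affect choices, so we assume
$$A_{st}+B_{st}=1 .$$
For a mixed action profile $p=(x,y)$, the vectors of expected payoffs are $u=Ay$ and $v=B^\top x$.

In period $n\ge0$, player $i$ has weights $w_{n,i,s}$, $s\in S_i$. The initial weights are arbitrary positive numbers. Given the past, the players choose independently, with probabilities
$$p_{n,i,s}=\frac{w_{n,i,s}}{\sum_{s'}w_{n,i,s'}}.$$
If $(s,t)$ is played, then $w_{n+1}=w_n+r(s,t)$, where
$$r_{1,s'}(s,t)=\begin{cases}A_{st}&s'=s,\\ \delta_1A_{s't}&s'\ne s,\end{cases}\qquad r_{2,t'}(s,t)=\begin{cases}B_{st}&t'=t,\\ \delta_2B_{st'}&t'\ne t.\end{cases}$$
Here $\delta_i\in(0,1]$ is player $i$'s distortion factor. We write $\delta=\min_i\delta_i$, $\theta_i=1-\delta_i$ and $\theta=1-\delta$. For $q\ge0$, let
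$$d_i(q)=\delta_i+\theta_iq,\qquad \psi_i(q)=q/d_i(q).$$
The expected reinforcement $F(p)=\sum_{s,t}x_sy_t\,r(s,t)$ has components
$$F_{1,s}(p)=d_1(x_s)u_s,\qquad F_{2,t}(p)=d_2(y_t)v_t.$$
As in Funai (2019), $G(p)$ is obtained by normalising each player's part of $F(p)$ to sum to one. By Brouwer's theorem, $G$ has a fixed point.

Let $p(w)$ be the mixed action profile induced by $w$, and let $W_i=\sum_sw_{i,s}$. The averaged weights $\bar w_n=w_n/(n+1)$ satisfy
$$\bar w_{n+1}-\bar w_n=\frac1{n+2}\big(F(p(\bar w_n))-\bar w_n+\epsilon_{n+1}\big),\tag{1}$$
where the $\epsilon_n$ are bounded martingale differences. The mean dynamics on the open positive orthant are
$$\dot w=F(p(w))-w.\tag{2}$$
Rest points $w^*$ of (2) correspond one-to-one to fixed points $p^*$ of $G$, through $w^*=F(p^*)$. A rest point is *linearly stable* if all eigenvalues of the Jacobian have negative real part. It is *linearly unstable* if some eigenvalue has positive real part.

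By an *invariant set* we mean a non-empty compact union of solutions defined for all real times. The derivative of a coordinate vanishes where that coordinate is extremal on such a set $\mathcal K$. Hence
$$\min_{\mathcal K}F_{i,s}\le w_{i,s}\le\max_{\mathcal K}F_{i,s}\quad\text{on }\mathcal K.\tag{3}$$

**Lemma 1.** *For any initial weights:*

*(i) the limit points of $\bar w_n$ almost surely form an invariant set of (2);*

*(ii) if $w^*$ is linearly stable, then $\mathbb P(\bar w_n\to w^*)>0$;*

*(iii) if $w^*$ is linearly unstable, then $\mathbb P(\bar w_n\to w^*)=0$.*

*Proof.* See Appendix A. □

By (i) and (3), if $p_n$ converges, its limit is almost surely a fixed point of $G$.

## 3 Convergence Results

### 3.1 Main results

We first show that any distortion, even by one player, can prevent convergence.

**Theorem 1.** *Let $\delta_1\in(0,1)$, $\delta_2\in(0,1]$ and $m\ge500/(1-\delta_1)^2$. There is a non-empty open set of $m\times m$ constant-sum games in each of which:*

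*(i) each player's actions are totally ordered by strict dominance;*

*(ii) $G$ has a unique fixed point;*

*(iii) for any initial weights, the probability that player 1 assigns to her dominant action almost surely does not converge.*

*Proof.* See Appendix B. □

The next result shows that a large number of actions is necessary for this to happen when $\delta$ is close to one. Its conditions do not involve the payoffs.

**Theorem 2.** *Consider any constant-sum game with at most $m$ actions per player.*

*(a) If $\delta>2-\sqrt2\approx0.586$, then $G$ has a unique fixed point $p^*$.*

*(b) If $(1-\delta)\big(\frac4\pi\sqrt m+20\big)\le1$, then the corresponding rest point is linearly stable. For any initial weights, $p_n\to p^*$ with positive probability.*

*Proof.* See Appendix C. □

Let $\delta^*(m)$ be the infimum of the numbers $\bar\delta\in(0,1]$ with the following property: whenever $\delta\ge\bar\delta$, the process converges with positive probability in every constant-sum game with at most $m$ actions per player. The two theorems determine the order of $1-\delta^*(m)$.

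**Corollary 1.** *For every $m$,*
$$\frac1{\frac4\pi\sqrt m+20}\;\le\;1-\delta^*(m)\;\le\;\sqrt{\frac{500}m}.$$

**Remark.** Theorem 2 depends on the constant-sum assumption. Take the $2\times2$ partnership game that pays $a$ for coordination and $b$ otherwise, with $\delta_1=\delta_2=\delta<1$. On symmetric profiles, the slope of $G$ at uniform play is $\frac{1-\delta}{1+\delta}+\frac{a-b}{a+b}$. This exceeds one when $b/a$ is small, and $G$ then has at least three fixed points.

### 3.2 The games with dominant actions

We now describe the games of Theorem 1. Let $S_1=S_2=\{1,\dots,m\}$, let $b,\eta>0$, and let $\varepsilon>0$ be small. The matrix $B^0$ is shown in Figure 1. Its entries equal $1$ when $s>t$, and equal $\eta\varepsilon^{m-1}$ when $2\le s\le t$ and $t\ge3$.

Figure 1: the matrix $B^0$

| | $1$ | $2$ | $3$ | $\cdots$ | $m$ |
|---|---|---|---|---|---|
| $1$ | $1-\varepsilon$ | $0$ | $0$ | $\cdots$ | $0$ |
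| $2$ | $1$ | $b\varepsilon$ | $\eta\varepsilon^{m-1}$ | $\cdots$ | $\eta\varepsilon^{m-1}$ |
| $3$ | $1$ | $1$ | $\eta\varepsilon^{m-1}$ | $\cdots$ | $\eta\varepsilon^{m-1}$ |
| $\vdots$ | $\vdots$ | $\vdots$ | | $\ddots$ | $\vdots$ |
| $m$ | $1$ | $1$ | $1$ | $\cdots$ | $\eta\varepsilon^{m-1}$ |

Let $B^1$ be any matrix with entries in $(0,1)$ that is strictly increasing in $s$ and strictly decreasing in $t$, such as $B^1_{st}=s/(s+t)$. The payoffs are
$$B=(1-\varepsilon^m)B^0+\varepsilon^mB^1,\qquad A_{st}=1-B_{st}.\tag{4}$$
For small $\varepsilon$, all payoffs are positive, and each action strictly dominates every action with a higher number. As $B^1$ varies, (4) ranges over an open set of constant-sum games.

Informally, the dominated actions form a relay. More play of action 2 by player 1 reinforces player 2's action $m$. This reinforces player 1's action $m$, then player 2's action $m-1$, and so on, until the disturbance returns to action 2. The slowest oscillation loses a fraction of order $1/m$ of its amplitude on each circuit. With $b$ and $\eta$ suitably chosen, the extra weight on realised payoffs amplifies it by a fraction of order $(1-\delta_1)^2$. The threshold in Corollary 1 is where these two effects balance.

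### 3.3 Almost sure convergence for every distortion

The games above have very unequal payoffs and a steady state far from uniform play. The next result shows that neither feature can be removed entirely.

**Theorem 3.** *Let $\delta_1,\delta_2\in(0,1]$, and consider a constant-sum game of any size. Suppose that either*

*(a) uniform play by both players is a Nash equilibrium, or*

*(b) each player's largest payoff is at most $6/5$ times her smallest payoff.*

*Then $G$ has a unique fixed point $p^*$, and $p_n\to p^*$ almost surely. In case (a), $p^*$ is uniform play.*

*Proof.* See Appendix D. □

Part (a) removes the condition on $\delta$ from the matching-pennies case of Corollary 2 of Funai (2019). It also settles when a Nash equilibrium is learned.

**Corollary 2.** *In a constant-sum game, the probability that $p_n$ converges to a Nash equilibrium is one if uniform play is a Nash equilibrium, and zero otherwise.*

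*Proof.* The first claim is Theorem 3(a). For the second, we argue as in Proposition 2 of Funai (2019). A fixed point of $G$ has full support and satisfies $u_s=W_1\psi_1(x_s)$. If it is a Nash equilibrium, then $u_s$ does not depend on $s$, so $x$ is uniform. The same holds for $y$. □

Part (b) shows that a strategically irrelevant payment restores convergence, even in the games of Theorem 1.

**Corollary 3.** *Take any constant-sum game and add at least $5(\max A-\min A)$ to every payoff, the same amount throughout. Then $p_n$ converges almost surely for all distortion factors.*

## 4 Conclusion

In this paper, we have determined, up to a constant factor, how much discounting of foregone payoffs is compatible with convergence in all constant-sum games with $m$ actions. The answer is of order $m^{-1/2}$, and beyond it even strict dominance does not ensure convergence. Uniqueness of the steady state is more robust, since it holds in games of every size when $\delta>2-\sqrt2$.

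The threshold concerns convergence with positive probability. We have not shown that convergence is almost sure throughout the range of Theorem 2(b), and we have not identified the limit sets in Theorem 1. The numerical constants are not claimed to be optimal.

## Appendix A The proof of Lemma 1

(i) The sequence $\bar w_n$ stays in the convex hull of $w_0$ and the vectors $r(s,t)$. This is a compact subset of the open orthant, and the vector field is smooth near it. For a bounded recursion of the form (1), with a Lipschitz field and bounded martingale noise, the limit set is almost surely compact and invariant (Benaïm, 1999, Propositions 4.1 and 4.2 and Theorem 5.7).

(ii) Put $\xi_n=\bar w_n-w^*$. By linear stability, there are a Euclidean norm and constants $c,C,\rho>0$ such that, when $|\xi_n|<\rho$,
$$\mathbb E\big[|\xi_{n+1}|^2\mid\mathcal F_n\big]\le\Big(1-\frac c{n+2}\Big)|\xi_n|^2+\frac C{(n+2)^2}.$$
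Here $\mathcal F_n$ is the history before period $n$.

Every finite history has positive probability. A history of sufficient length $N$, with empirical distribution close to $x^*\otimes y^*$, gives $|\xi_N|^2+C/(N+1)\le\rho^2/2$. From period $N$, the process $|\xi_n|^2+C/(n+1)$, stopped when $|\xi_n|\ge\rho$, is a non-negative supermartingale. With conditional probability at least $1/2$, it is never stopped. Almost surely on that event, $|\xi_n|^2$ converges and $\sum_n|\xi_n|^2/(n+2)<\infty$. Hence $\xi_n\to0$.

(iii) Let $\Pi$ be the spectral projection for the eigenvalues with positive real part. We use Theorem 2.2.4 of Raimond and Tarrès (2023), which extends Pemantle (1990). For the recursion (1), with a $C^2$ field and bounded noise, it states that the event
$$\bar w_n\to w^*\quad\text{and}\quad\liminf_n\mathbb E\big[|\Pi\epsilon_{n+1}|^2\mid\mathcal F_n\big]>0$$
has probability zero.

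On $\{\bar w_n\to w^*\}$, the conditional expectation tends to $\sum_{s,t}x_s^*y_t^*\,|\Pi(r(s,t)-w^*)|^2$. It suffices to show that this is positive. Let $\mathcal V$ be the span of the vectors $r(s,t)-w^*$. Since $F-w^*$ takes values in $\mathcal V$, so does the derivative $D(F\circ p)$. An eigenvector $\xi$ with eigenvalue $\sigma$, $\operatorname{Re}\sigma>0$, satisfies $(1+\sigma)\xi=D(F\circ p)\xi$. It therefore lies in the complexification of $\mathcal V$, and so $\Pi$ does not vanish on $\mathcal V$. □

## Appendix B The proof of Theorem 1

In this appendix, $\delta,\theta,d,\psi$ stand for $\delta_1,\theta_1,d_1,\psi_1$. We put $L=m-2$, so that $L\ge498/\theta^2$. We use the games (4), which satisfy (i). All estimates as $\varepsilon\to0$ are uniform in $B^1$.

**Step 1: the limit system.** Rescale the weights by
$$w_{1,1}=\varepsilon X_1,\qquad w_{1,s}=\varepsilon^{s-1}X_s\quad(s\ge2),\qquad w_{2,t}=\varepsilon^{t-1}Y_t.$$
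Put $W=W_1/\varepsilon$, $\hat x_s=X_s/W$ and $\hat y_t=Y_t/W_2$. Then $x_1=\hat x_1$, $x_s=\varepsilon^{s-2}\hat x_s$ for $s\ge2$, and $y_t=\varepsilon^{t-1}\hat y_t$.

As $\varepsilon\to0$, system (2) converges in $C^1$, on compact sets of non-negative vectors with $X_1,Y_1>0$, to
$$\begin{aligned}
\dot X_1&=d(\hat x_1)(1+\hat y_2)-X_1, &\qquad \dot Y_1&=1-Y_1,\\
\dot X_2&=d(\hat x_2)\hat y_2-X_2, & \dot Y_2&=\delta_2(b\hat x_2+\hat x_3)-Y_2,\\
\dot X_s&=\delta\hat y_s-X_s\quad(3\le s\le m), & \dot Y_t&=\delta_2\hat x_{t+1}-Y_t\quad(3\le t<m),\\
&& \dot Y_m&=\delta_2\eta\hat x_2-Y_m.
\end{aligned}\tag{5}$$
In (5), $W=X_1+X_2$ and $\hat y_t=Y_t/Y_1$.

Consider a rest point of (5) with $\hat x_2=q$. Then $Y_1=1$, $W\psi(q)=Y_2$ and $W\psi(1-q)=1+Y_2$. Hence $q<1/2$ and
$$W=W(q):=\frac1{\psi(1-q)-\psi(q)},\qquad\frac{d(q)}{W(q)}=\frac{\delta(1-2q)}{1-\theta q}.$$
The remaining coordinates are determined by $q$. In particular, $\hat x_3=\eta q(\delta\delta_2/W)^L$. The equation for $Y_2$ becomes $q=q\Phi(q)$, where
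$$\Phi(q)=\frac{\delta_2d(q)}{W(q)}\,b+\frac{\delta_2d(q)}{W(q)}\,\eta\Big(\frac{\delta\delta_2}{W(q)}\Big)^L.$$
Since $W$ is increasing and $d/W$ is strictly decreasing, $\Phi$ is strictly decreasing on $[0,1/2)$.

From now on, fix $q=3\delta/L$. Given $k\in(0,1)$, choose $b$ and $\eta$ so that the two terms of $\Phi(q)$ equal $1-k$ and $k$. Then (5) has exactly two rest points. One has $\hat x_2=0$. The other, which we call $O$, is strictly positive and has $\hat x_2=q$.

**Step 2: the characteristic equation at $O$.** Consider an eigenvalue $\zeta-1$ with $\operatorname{Re}\zeta\ge1$. Let $g_s$ and $h_t$ be the relative perturbations of $X_s$ and $Y_t$. The equation for $Y_1$ gives $h_1=0$. Put
$$e_s=g_s-(1-q)g_1-qg_2,\qquad e_{m+1}:=e_2,\qquad\phi_1=\theta\psi(1-q),\qquad\phi_2=\theta\psi(q).$$
The other eigenvalue equations are
$$\zeta g_1=\phi_1e_1+\frac{Y_2}{1+Y_2}h_2,\qquad\zeta g_2=\phi_2e_2+h_2,\tag{6}$$
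$$\zeta g_s=h_s,\qquad\zeta h_s=e_{s+1}\qquad(3\le s\le m),\tag{7}$$
$$\zeta h_2=(1-k)e_2+ke_3.\tag{8}$$
Since $e_1=-qe_2/(1-q)$, equations (6) and (7) determine every component as a multiple of $e_2$. We may therefore take $e_2=1$. Subtracting the equations in (6) gives $h_2=1+j+\Lambda(\zeta-1)$, where
$$\Lambda=\frac{d(q)}{\delta(1-2q)},\qquad j=\frac{(1+\delta)q}{(1-2q)(1-\theta q)}.$$
Define
$$J=h_2-\zeta^{-1}=j+\Lambda(\zeta-1)+1-\zeta^{-1}.$$
Then $\operatorname{Re}J>0$. By (6) and (7),
$$e_s-1=\zeta^{-2}(e_{s+1}-1)-(J+\phi_2)/\zeta\qquad(3\le s\le m).$$
Equation (8) reads $\zeta J=k(e_3-1)$. Thus $\zeta-1$ is an eigenvalue if and only if
$$J+k(J+\phi_2)\sum_{l=1}^L\zeta^{-2l}=0.$$
This fails at $\zeta=1$. For every other $\zeta$ with $\operatorname{Re}\zeta\ge1$, it is equivalent to
$$k=K(\zeta):=\frac{\zeta^2-1}{\zeta^{-2L}-1}\cdot\frac J{J+\phi_2}.\tag{9}$$
The function $K$ does not depend on $k$.

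**Step 3: the choice of $k$.** Let $\gamma_0=4/\sqrt L\le0.18$, and consider the segment
$$\zeta=1+\mathrm i\omega,\qquad\omega=\tan\frac{2\pi-\gamma}{2L},\qquad\gamma_0\le\gamma\le\pi.$$
On it, $\zeta^{-2L}=\rho e^{\mathrm i\gamma}$ with $\rho=(1+\omega^2)^{-L}$. From $L\ge498$ and $q=3\delta/L$ we obtain
$$\omega\le\frac{3.15}L,\qquad\frac1\rho-1\le\frac{10.1}L,\qquad\frac{2.98\,\theta}L\le\phi_2\le\frac{3\theta}L,\qquad1\le\Lambda\le1.02,\qquad j\le\frac{6.08\,\delta}L.$$
Consequently,
$$0<\operatorname{Re}J<\operatorname{Re}J+\phi_2\le\frac{6.1}L,\qquad1.99\,\omega\le\operatorname{Im}J\le2.02\,\omega.$$
Since $|\rho e^{\mathrm i\gamma}-1|\ge\sin\gamma_0$, we have $0<|K|\le2.01\,\omega/\sin\gamma_0<1$ on the segment.

A continuous argument of $K$ on the segment is
$$\arg K=\arctan(\omega/2)+\alpha-\chi,$$
where $\alpha=\arg\frac J{J+\phi_2}\in(0,\frac\pi2)$ and $\chi=\arg(\rho e^{\mathrm i\gamma}-1)-\frac\pi2\in(0,\frac\pi2]$. These angles satisfy
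$$\tan\alpha=\frac{\phi_2\operatorname{Im}J}{\operatorname{Re}J\,(\operatorname{Re}J+\phi_2)+(\operatorname{Im}J)^2},\qquad\tan\chi=\frac{1/\rho-1}{\sin\gamma}+\tan\frac\gamma2.$$

At $\gamma=\pi$, we have $\chi=\pi/2$ and $\omega\ge\pi/(2L)$. Then $\tan\alpha\le\phi_2/\operatorname{Im}J<1$, so $\arg K<0$.

At $\gamma=\gamma_0$, we have $\omega\ge3.05/L$, so $6/L\le\operatorname{Im}J\le6.4/L$. Then
$$\tan\alpha\ge\frac{2.98\cdot6}{6.1^2+6.4^2}\,\theta>0.22\,\theta,\qquad\tan\chi\le\frac{4.6}{\sqrt L}<0.21\,\theta,$$
so $\arg K>0$.

The signs at the two ends and the bounds $0<|K|<1$ persist when the segment is moved slightly to the right. By the intermediate value theorem, $K$ takes a value in $(0,1)$ at some point with $\operatorname{Re}\zeta>1$. As $K$ is an open map, it takes a whole interval of such values.

On the line $\operatorname{Re}\zeta=1$, $\operatorname{Im}K$ is a non-zero rational function of $\omega$. Hence $K$ takes only finitely many real values on that line. Choose $k$ in the interval, avoiding these values. By (9), $O$ is hyperbolic and linearly unstable.

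**Step 4: small positive $\varepsilon$.** By hyperbolicity, $O$ has a fixed neighbourhood which, for all small $\varepsilon$, contains exactly one invariant set of the rescaled system (2). This set is a linearly unstable rest point $w^*$. We claim that, for small $\varepsilon$, $\{w^*\}$ is the only invariant set on which $x_1$ is constant.

Take any sequence $\varepsilon\to0$ and invariant sets $\mathcal K_\varepsilon$ on which $x_1$ is constant. It suffices to show that these sets converge to $O$ in the rescaled coordinates.

We first bound them using (3). Since $v_1\ge1/2$, we have $\delta_2/2\le Y_1\le W_2\le m$. Hence $y_1$ is bounded away from zero. So is $X_1$, because $A_{11}\ge\varepsilon/2$. It follows that on $\mathcal K_\varepsilon$,
$$x_s=O(\max u_s/\varepsilon),\qquad y_t=O(\max v_t).$$
Start from $v_m=O(\varepsilon^{m-1})$. Downward induction using Figure 1 gives $v_t=O(\varepsilon^{t-1})$ and $u_t=O(\varepsilon^{t-1})$ for $t\ge2$, and then $u_1=O(\varepsilon)$. By (3), all rescaled coordinates are bounded.

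Along a subsequence, $\mathcal K_\varepsilon$ therefore converges in the Hausdorff metric to an invariant set of (5) on which $\hat x_2$ equals a constant $q'$. On this set, $Y_1=1$. Differentiating $(1-q')X_2=q'X_1$ gives
$$\delta(1-2q')Y_2=q'd(1-q'),$$
so $q'<1/2$ and $Y_2$ is constant. By the argument for (3), the coordinates $X_1,X_2,Y_m,X_m,\dots,Y_3,X_3$ are then constant in turn. The limit is thus a rest point, and $q'\in\{0,q\}$.

To exclude $q'=0$, let $\underline x_s$ and $\underline y_t$ be the minima of $\hat x_s$ and $\hat y_t$ on $\mathcal K_\varepsilon$. They are positive. Apply the lower bound in (3), retaining in $u_s$ and $v_t$ only the terms that appear in (5). Up to factors $1-o(1)$, and with $W=W(q')$, this gives
$$\underline y_m\ge\delta_2\eta\,\underline x_2,\qquad\underline x_s\ge\frac{\delta\underline y_s}W\quad(s\ge3),\qquad\underline y_t\ge\delta_2\underline x_{t+1}\quad(3\le t<m),$$
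$$\underline y_2\ge\delta_2(b\underline x_2+\underline x_3),\qquad\underline x_2\ge\frac{d(q')\underline y_2}W.$$
Combining these yields $\underline x_2\ge(1-o(1))\Phi(q')\underline x_2$, so $\Phi(q')\le1$. Since $\Phi(0)>\Phi(q)=1$, we get $q'=q$. This proves the claim.

Every rest point is an invariant set with constant $x_1$, so (ii) follows. On the event that $p_{n,1,1}$ converges, Lemma 1(i) and the claim give $\bar w_n\to w^*$ almost surely. By Lemma 1(iii), this event has probability zero. □

## Appendix C The proof of Theorem 2

The factor $\sqrt m$ comes from the following estimate.

**Lemma 2.** *Let $M$ be an $n\times n$ row-stochastic matrix, and let $\operatorname{Re}\sigma\ge0$, $\sigma\ne0$. If $((1+\sigma)I-M)\Gamma=Z$, then*
$$|\sigma|\,\|\Gamma\|_\infty\le\Big(\frac{\sqrt n}\pi+2\pi\Big)\|Z\|_2.$$

*Proof.* For fixed $Z$, the entries of $\sigma((1+\sigma)I-M)^{-1}Z$ are rational in $\sigma$ and bounded at infinity. They have no pole with $\operatorname{Re}\sigma\ge0$ and $\sigma\ne0$, because there $|1+\sigma|>1$. They have none at $0$, because $\sigma((1+\sigma)I-M)^{-1}$ is stochastic for real $\sigma>0$. By the maximum principle and conjugation, it suffices to treat $\sigma=\mathrm i\omega$ with $\omega>0$.

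Put $f_s(\tau)=\operatorname{Re}(e^{\mathrm i\tau}\omega\Gamma_s)$ and $H(\tau)=\max_sf_s(\tau)$. Then
$$f'=\omega^{-1}(M-I)f+\operatorname{Re}(e^{\mathrm i\tau}Z).$$
Hence $f_s'(\tau)\le|Z_s|$ whenever $f_s(\tau)=H(\tau)$.

The function $H$ is the support function of a polygon with at most $n$ vertices. The circle therefore splits into at most $n$ arcs, with $H=f_s$ on each arc and a different index $s$ for each. Let $[a,a+l_s]$ be such an arc. Since $f_s''=-f_s$, Taylor's formula gives
$$H(a+l_s)-H(a)=l_sf_s'(a)-\int_a^{a+l_s}(a+l_s-\tau)H(\tau)\,d\tau\le l_s|Z_s|-\tfrac12l_s^2\min H.$$
The left-hand sides sum to zero, and $\|l\|_2\ge2\pi/\sqrt n$. Thus
$$\min H\le\frac{2\|Z\|_2}{\|l\|_2}\le\frac{\sqrt n}\pi\|Z\|_2.$$
Finally, $H'\le\|Z\|_2$ almost everywhere, so $\omega\|\Gamma\|_\infty=\max H\le\min H+2\pi\|Z\|_2$. □

Now fix a rest point, with associated $x,y,u,v$. Let $U_1=\langle x,u\rangle$ and $U_2=\langle y,v\rangle$, so that $U_1+U_2=1$. Define
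$$P_{st}=\frac{A_{st}y_t}{u_s},\qquad Q_{ts}=\frac{B_{st}x_s}{v_t},\qquad\phi_s=\theta_1\psi_1(x_s),\qquad\phi_t'=\theta_2\psi_2(y_t).$$
The matrices $P$ and $Q$ are row-stochastic.

Suppose that the Jacobian has an eigenvalue $\sigma$ with $\operatorname{Re}\sigma\ge0$, and put $\zeta=1+\sigma$. Write the eigenvector as relative perturbations $g$ and $h$ of the two players' weights. Set
$$e=g-\langle x,g\rangle,\quad f=h-\langle y,h\rangle,\quad c=\zeta\langle x,g\rangle,\quad c'=\zeta\langle y,h\rangle,\quad z_s=\phi_se_s,\quad z_t'=\phi_t'f_t,$$
where $\langle x,g\rangle=\sum_sx_sg_s$ and scalars are added to vectors componentwise. The eigenvalue equations are
$$\zeta e+c=z+Pf,\qquad\zeta f+c'=z'+Qe,\qquad\langle x,e\rangle=\langle y,f\rangle=0.\tag{10}$$
We compare the quantities $C,N\ge0$ defined by
$$C^2=U_1|c|^2+U_2|c'|^2,\qquad N^2=U_1\|z\|_2^2+U_2\|z'\|_2^2.$$

**Step 1: a bound on $N$.** Let
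$$E^2=\sum_sx_su_s(1-\phi_s)|e_s|^2+\sum_ty_tv_t(1-\phi_t')|f_t|^2.$$
Multiply the two vector equations in (10) by $x_su_s\overline{e_s}$ and $y_tv_t\overline{f_t}$, sum, and take real parts. The terms containing $P$ and $Q$ add up to
$$\operatorname{Re}\sum_{s,t}x_sy_t(A_{st}+B_{st})\overline{e_s}f_t=0.$$
We have $1-\phi_s=\delta_1/d_1(x_s)\ge\delta$, and likewise $1-\phi'_t\ge\delta$. The Cauchy–Schwarz inequality therefore gives $E^2\le CE/\sqrt\delta$. In particular, $C>0$, since otherwise the eigenvector would vanish.

At a rest point, $\phi_s=\theta_1u_s/W_1$ and $W_1=\sum_sd_1(x_s)u_s\ge U_1$. Hence
$$U_1\phi_s^2=\frac{\theta_1^2U_1}{\delta_1W_1}\,x_su_s(1-\phi_s)\le\frac{\theta^2}\delta\,x_su_s(1-\phi_s),$$
and similarly for player 2. So $N\le\theta E/\sqrt\delta$, and
$$N\le\frac\theta\delta\,C.\tag{11}$$

**Step 2: two identities.** Since $U_1+U_2=1$,
$$C^2=U_1U_2|c+c'|^2+|U_1c-U_2c'|^2.\tag{12}$$
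Put $\ell=\sum_sx_su_se_s$ and $\ell'=\sum_ty_tv_tf_t$. The constant-sum property gives $\sum_sx_su_s(Pf)_s=-\ell'$ and $\sum_ty_tv_t(Qe)_t=-\ell$. Sum the vector equations in (10) with weights $x_su_s$ and $y_tv_t$, and subtract:
$$U_1c-U_2c'=\sum_sx_su_sz_s-\sum_ty_tv_tz_t'-\sigma(\ell-\ell').$$
Since $U_1\|z\|_2+U_2\|z'\|_2\le N$, it follows that
$$|U_1c-U_2c'|\le N+|\sigma|\,|\ell-\ell'|.\tag{13}$$

**Step 3: the case $\sigma=0$, and part (a).** Choose probability vectors $\mu,\mu'$ with $\mu P=\mu'$ and $\mu'Q=\mu$. By (10), $c+c'=\langle\mu,z\rangle+\langle\mu',z'\rangle$. Hence
$$\sqrt{U_1U_2}\,|c+c'|\le\sqrt{U_1U_2}\,(\|z\|_2+\|z'\|_2)\le N.$$
By (12) and (13), $C\le\sqrt2N$. Then (11) forces $\delta\le\sqrt2\,\theta$, that is, $\delta\le2-\sqrt2$.

So every rest point is non-degenerate when $(\delta_1,\delta_2)\in(2-\sqrt2,1]^2$. For a fixed game, these rest points lie in a compact subset of the open orthant. By the implicit function theorem, their number is locally constant in $(\delta_1,\delta_2)$, and hence constant. At $\delta_1=\delta_2=1$, $x$ is a positive eigenvector of the positive matrix $AB^\top$, and $x$ determines $y$. By the Perron–Frobenius theorem, the number is one.

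**Step 4: the case $\sigma\ne0$, and part (b).** Since $\zeta^2\ne1$, there are scalars $a,a'$ with $\zeta a-a'=c$ and $\zeta a'-a=c'$. Put
$$\Gamma=(e+a,\;f+a'),\qquad Z=(z,z'),\qquad M=\begin{pmatrix}0&P\\Q&0\end{pmatrix}.$$
Then (10) gives $(\zeta I-M)\Gamma=Z$. Let $\kappa=\sqrt{2m}/\pi+2\pi$. Since $\sqrt{U_1U_2}\,\|Z\|_2\le N$, Lemma 2 yields
$$\sqrt{U_1U_2}\,|\sigma|\,\|\Gamma\|_\infty\le\kappa N.$$
The scalars $a$ and $a'$ are averages of entries of $\Gamma$, and $c+c'=\sigma(a+a')$. Therefore
$$\sqrt{U_1U_2}\,|c+c'|\le2\kappa N.$$

Next, $\ell=\sum_sx_s(u_s-U_1)(e_s+a)$. Since $u_s-U_1=U_2u_s-U_1(1-u_s)$ and $0<u_s<1$, we have $\sum_sx_s|u_s-U_1|\le2U_1U_2$. The same argument applies to $\ell'$. Using $U_1U_2\le1/4$, we obtain
$$|\sigma|\,|\ell-\ell'|\le4U_1U_2|\sigma|\,\|\Gamma\|_\infty\le2\kappa N.$$
Now (12) and (13) give $C\le(2\sqrt2\,\kappa+1)N$. Together with (11), this implies
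$$1\le\theta\,(2\sqrt2\,\kappa+2)=\theta\Big(\frac4\pi\sqrt m+4\sqrt2\,\pi+2\Big).$$
As $4\sqrt2\,\pi+2<20$, this contradicts the hypothesis of (b). That hypothesis also implies $\delta>2-\sqrt2$, which excludes $\sigma=0$. The unique rest point is therefore linearly stable, and Lemma 1(ii) completes the proof. □

## Appendix D The proof of Theorem 3

Fix a rest point $w^*$. In case (a), take the one that corresponds to uniform play. Stars denote values at $w^*$. Define
$$\mathcal L=\mathcal L_1+\mathcal L_2,\qquad\mathcal L_i(w)=\sum_s\int_{w^*_{i,s}}^{w_{i,s}}\frac{\tau-w^*_{i,s}}{\delta_iW_i+\theta_i\tau}\,d\tau.$$
This function is non-negative and vanishes only at $w^*$.

We show that, on any invariant set, $\dot{\mathcal L}<0$ except at $w^*$. Since $\dot{\mathcal L}=0$ where $\mathcal L$ is maximal on the set, the set must be $\{w^*\}$. Uniqueness follows, and Lemma 1(i) gives almost sure convergence.

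We write formulas for player 1 and drop her index. Those for player 2 are symmetric. Put
$$a=\frac W{W^*},\qquad\xi=x-\frac{x^*}a,\qquad\lambda=\sum_sd(x_s)u_s,\qquad U=\langle x^*,u^*\rangle,\qquad\ell=\langle x-x^*,u^*\rangle.$$
Then $\dot W=\lambda-W$ and $u^*=W^*\psi(x^*)$, with $\psi$ applied componentwise. Differentiation gives
$$\dot{\mathcal L}_1=\langle\xi,u\rangle-W\langle\xi,\psi(x)\rangle+(W-\lambda)I,\qquad I=\sum_s\int_{x_s^*/a}^{x_s}\Big(\tau-\frac{x_s^*}a\Big)\psi'(\tau)\,d\tau.\tag{14}$$
Moreover,
$$0\le I\le D:=\langle\xi,\psi(x)-\psi(x^*/a)\rangle=\sum_s\frac{\delta\,\xi_s^2}{d(x_s)\,d(x_s^*/a)}.$$
The constant-sum property gives $\langle x,u\rangle+\langle y,v\rangle=U_1+U_2$ and $\langle x^*,u\rangle=U_1-\ell_2$. Hence the first terms of (14), summed over the players, equal
$$\sum_i\Big[U_i\Big(1-\frac1{a_i}\Big)+\frac{\ell_{-i}}{a_i}\Big].\tag{15}$$

**Case (a).** Here $x^*$ and $u^*$ are constant vectors, so $\ell_1=\ell_2=0$. Since $\sum_s\xi_s=1-1/a$ and $d$ is non-decreasing,
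$$W\langle\xi,\psi(x^*/a)\rangle=U\Big(1-\frac1a\Big)\frac{d(x_s^*)}{d(x_s^*/a)}\ge U\Big(1-\frac1a\Big).$$
Combining this with (14), (15) and $0\le I\le D$, we get
$$\dot{\mathcal L}\le-\sum_i\min(W_i,\lambda_i)\,D_i.$$
As $\xi=(w-w^*)/W$, the right-hand side is negative unless $w=w^*$.

**Case (b).** Let $R=6/5$, let $\mu$ be the player's smallest payoff, and let $T=\sum_sd(x_s)$, which does not depend on $x$. The payoff range $\Delta=\max A-\min A$ is the same for both players, and $\Delta\le(R-1)\mu_i$ for each $i$.

We have $\lambda\in[T\mu,RT\mu]$. On an invariant set, $W$ lies in the same interval, by the argument for (3), and so does $W^*$. Consequently, $W-\lambda\le(1-1/R)W$ and $d(x_s^*/a)\ge d(x_s^*)/R$.

Introduce the inner product and the non-negative quantities
$$(\xi,\xi')=W\sum_s\frac{\delta\,\xi_s\xi_s'}{d(x_s)\,d(x_s^*)},\qquad\alpha=|a-1|\sqrt{U/a},\qquad\beta=\|x-x^*\|,$$
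where $\|\cdot\|$ is the associated norm. The preceding bounds give
$$(W-\lambda)I\le(R-1)\|\xi\|^2\le\tfrac12\|\xi\|^2.$$
Also $\|x^*\|^2\le aU$, because $\delta\le d(x_s)$, and $\xi-(x-x^*)=(1-1/a)x^*$. By polarisation,
$$\begin{aligned}
W\langle\xi,\psi(x)\rangle&=a\ell+(a-1)U+(\xi,x-x^*)\\
&\ge a\ell+(a-1)U+\tfrac12\big(\|\xi\|^2+\beta^2-\alpha^2\big).
\end{aligned}$$
Substituting in (14) and using (15), we obtain
$$\dot{\mathcal L}\le-\sum_i\Big[\tfrac12(\alpha_i^2+\beta_i^2)+(a_i-1)\ell_i+\Big(1-\frac1{a_i}\Big)\ell_{-i}\Big].\tag{16}$$

It remains to bound $\ell$. Let $\hat u=\max_su_s^*$. Since $\theta\psi\le1$, we have $\theta\hat u\le W^*$, and therefore
$$d(x_s^*)(\hat u-u_s^*)=\delta\hat u+x_s^*(\theta\hat u-W^*)\le\delta\hat u.$$
Write $\ell=\sum_s(x_s-x_s^*)(u_s^*-\hat u)$. By the Cauchy–Schwarz inequality,
$$\ell^2\le\beta^2\sum_s\frac{d(x_s)\,d(x_s^*)(\hat u-u_s^*)^2}{\delta W}\le\frac{\hat u\,\Delta T}W\,\beta^2.$$
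Since $\hat u\le R\mu$ and $W,W^*\ge T\mu$, both $\ell^2$ and $a\ell^2$ are at most $R\Delta\beta^2$.

The vectors $x^*$ and $u^*$ are similarly ordered. Chebyshev's sum inequality therefore gives $W^*=\delta\sum_su_s^*+\theta U\le TU$. Thus $aU\ge W/T\ge\mu$, and also $U\ge\mu$. It follows that
$$|(a_i-1)\ell_i|\le\sqrt{R(R-1)}\,\alpha_i\beta_i,\qquad\Big|\Big(1-\frac1{a_i}\Big)\ell_{-i}\Big|\le\sqrt{R(R-1)}\,\alpha_i\beta_{-i}.$$
Since $\sqrt{R(R-1)}=\sqrt{0.24}<0.49$, inequality (16) yields
$$\dot{\mathcal L}\le-0.01\sum_i(\alpha_i^2+\beta_i^2),$$
which is negative unless $w=w^*$. □

## References

[1] Beggs, A. W., 2005. On the convergence of reinforcement learning. Journal of Economic Theory 122, 1–36.

[2] Benaïm, M., 1999. Dynamics of stochastic approximation algorithms. Séminaire de Probabilités XXXIII, Lecture Notes in Mathematics 1709, 1–68.

[3] Camerer, C., Ho, T. H., 1999. Experience-weighted attraction learning in normal form games. Econometrica 67, 827–874.

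[4] Costa, M., Jordan, J., 2022. Phase transitions in non-linear urns with interacting types. Bernoulli 28. arXiv:2006.02685.

[5] Dmitriev, N., Dynkin, E., 1946. On characteristic roots of stochastic matrices. Izvestiya Akademii Nauk SSSR, Seriya Matematicheskaya 10, 167–184.

[6] Erev, I., Roth, A. E., 1998. Predicting how people play games: reinforcement learning in experimental games with unique, mixed strategy equilibria. American Economic Review 88, 848–881.

[7] Funai, N., 2019. Reinforcement learning with foregone payoff information in normal form games. Working paper, February 27, 2019. A later version appeared in the Journal of Economic Behavior and Organization (2022); our references are to the working paper.

[8] Galla, T., Farmer, J. D., 2013. Complex dynamics in learning complicated games. Proceedings of the National Academy of Sciences 110, 1232–1236.

[9] Hofbauer, J., Sandholm, W. H., 2002. On the global convergence of stochastic fictitious play. Econometrica 70, 2265–2294.

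[10] Hopkins, E., 2002. Two competing models of how people learn in games. Econometrica 70, 2141–2166.

[11] Pemantle, R., 1990. Nonconvergence to unstable points in urn models and stochastic approximations. Annals of Probability 18, 698–712.

[12] Raimond, O., Tarrès, P., 2023. Non-convergence to unstable equilibriums for continuous-time and discrete-time stochastic processes. arXiv:2311.02978.

[13] Rustichini, A., 1999. Optimal properties of stimulus-response learning models. Games and Economic Behavior 29, 244–273.
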